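# Disks Minimize the Cramér-Rao Bound for Blurred Star-Shaped Boundaries up to a Critical Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Hero, Piramuthu, Fessler and Titus concluded from a high resolution approximation that disks minimize the Cramér-Rao (CR) bound for estimating a star-shaped boundary under Gaussian blur and white noise. This paper determines how far that conclusion extends for the exact bound on integrated radial variance. The competing regions have area at most $\pi R^2$, the blur has width $\sigma$, and the radius function has $K$ parameters. For Fourier descriptors there is a sharp transition, as $R/\sigma\to\infty$, at $K\sigma/(2R)=X_*\approx1.063$. Below this value the centered disk is the unique global minimizer. Above it a finely serrated disk does better, by a factor which grows without bound with $K\sigma/R$, and comes within a factor 1.3 of the optimum. For uniform B-splines of any fixed positive degree, the disk is shown to be the unique minimizer for $K\sigma/R$ below a small constant. It is asymptotically suboptimal above a second constant.

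**Keywords:** Fisher information, Cramér-Rao bound, planar curves, Fourier descriptors, B-splines, isoperimetric inequality, symmetry breaking.

## I. Introduction

Among all objects of a given area, which one has the boundary that can be estimated most accurately from a blurred and noisy image? Blur removes fine detail, so one expects the answer to be a disk. This paper shows that the expectation is correct only while the boundary model is coarse enough relative to the blur. For Fourier descriptors of large objects, the answer changes when there is one parameter for every $2.96\sigma$ of circumference, or about 1.25 full widths at half maximum.

The question was raised by Hero *et al.* [1], who used boundaries extracted from magnetic resonance images as side information in emission tomography. They derived the Fisher information matrix (FIM) of a polar B-spline model and expanded it for vanishing blur with the knots held fixed. They then bounded the leading term by an inequality which is an equality for disks. Piramuthu and Hero [2] continued the study of extremal shapes, in two and three dimensions, using asymptotic forms of the FIM. Ye, Bresler and Moulin [3] gave formulas for shape CR bounds in general linear inverse problems. Circles are also known to be extremal for many chord averages among curves of given length [4], [5]. Such results do not control the inverse of the FIM, whose entries involve oscillating weights. We know of no earlier result which identifies the minimizing shape for the exact bound.

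The fixed-knot expansion omits the parameter
$$X=\frac{K\sigma}{2R},\tag{1}$$
which need not be small in practice. The simulations in [1] use 16 knots and a blur width of 15% of the mean radius, so that $X=1.2$.

The present analysis has three new features. First, it treats the exact FIM and allows $K$ to grow in proportion to $R/\sigma$. Second, the comparison is global: competing shapes need not be convex or nearly circular. Third, for Fourier descriptors the lower bound and the counterexample meet at the same constant. For B-splines the order $K\asymp R/\sigma$ of the transition is determined, but its constant is not.

Section II specifies the model. Section III gives the lower bounds, and Section IV constructs the shapes which beat the disk. Proofs are in the Appendix.

## II. Boundary Estimation Model

### A. Measurements and Boundary Models

A region is star-shaped about a fixed origin, with radius function $r(\phi)\ge0$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Its indicator function is multiplied by a known contrast and convolved with an isotropic Gaussian density of standard deviation $\sigma$. The result is observed over the plane in white Gaussian noise. Lengths are measured from now on in units of $\sigma$, and $L=R/\sigma$. Thus $X=K/(2L)$.

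The radius function lies in one of the following $K$-dimensional spaces $\mathcal V$.

1. *Fourier model:* trigonometric polynomials of degree at most $N$, with $K=2N+1$.
2. *Spline model:* periodic splines of fixed degree $m\ge1$ with $K>m$ equally spaced simple knots.

A function $r\in\mathcal V$ is *admissible* if $r\ge0$ and its area $\frac12\int r^2$ is at most $\pi L^2$. The constant function $L$ describes the centered disk. The deviation from it is measured by
$$S(r)=\int_{\mathbb T}(\rho-1)^2\,d\phi,\qquad \rho=r/L.$$

### B. Cramér-Rao Bound

For $t\in\mathbb R$ and $|\Delta|\le\pi$ define $\kappa_t(\Delta)=t^2\exp(-t^2\sin^2(\Delta/2))$. Let $T_r$ be the non-negative definite operator on $L^2(\mathbb T)$ with kernel
$$
\begin{aligned}
k_r(\phi,\psi)&=r(\phi)r(\psi)\exp\left(-\tfrac14\,|r(\phi)e^{i\phi}-r(\psi)e^{i\psi}|^2\right)\\
&=\kappa_{\sqrt{r(\phi)r(\psi)}}(\phi-\psi)\;e^{-(r(\phi)-r(\psi))^2/4}.
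\end{aligned}\tag{2}
$$
By [1, Eq. (9)], the FIM in an orthonormal basis of $\mathcal V$ is the compression $F_r$ of $T_r$ to $\mathcal V$, times a factor independent of the shape. This factor is dropped. The CR bound on the variance of an unbiased estimate of $r(\phi)$, and its integral, are
$$\mathrm{CRB}_r(\phi)=\sup_{0\ne v\in\mathcal V}\frac{v(\phi)^2}{\langle v,T_rv\rangle},\qquad J(r)=\int_{\mathbb T}\mathrm{CRB}_r\,d\phi=\operatorname{tr}F_r^{-1}.\tag{3}$$
We set $J(r)=\infty$ if $F_r$ is singular.

## III. Optimality of the Disk

### A. Coarse Boundary Models

The first result is an exact version of the conclusion of [1], uniform in the number of parameters. It is proven in Appendix B.

**Theorem 1:** In the Fourier model, and in the spline model of each degree $m\ge1$, there is a constant $c>0$ such that, whenever $X\le c$, every admissible $r$ satisfies
$$J(r)\ge J(L)\,\bigl(1+c\,S(r)\bigr).\tag{4}$$

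### B. The Critical Resolution

Let $X_*$ be the unique positive solution of
$$\int_0^{X_*}(2\xi^2-1)\,e^{\xi^2}\,d\xi=0.\tag{5}$$
Equivalently, $z=X_*^2$ is the positive zero of $\sum_{k\ge0}\frac{2k-1}{k!\,(2k+1)}z^k$. This series is negative at $1.12$ and positive at $1.14$. Numerically $X_*\approx1.063$.

**Theorem 2:** Consider the Fourier model. For every $X_1<X_*$ there are $L_0$ and $c>0$ such that (4) holds for all $L\ge L_0$, all $X\le X_1$, and all admissible $r$. In particular, the centered disk is then the unique minimizer of $J$.

The proof is given in Appendix D. It rests on the two lemmas below.

### C. Decomposition of the Fisher Information

As in optimal design theory [6], convexity bounds $\operatorname{tr}F_r^{-1}$ from below in terms of linear functionals
$$Q_W(r)=\iint W(\phi,\psi)\,k_r(\phi,\psi)\,d\phi\,d\psi .$$
The relevant weights $W$ change sign, so pointwise bounds on $k_r$ do not suffice. We use Fourier positivity instead, in the spirit of linear programming bounds for energy [7].

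Let $g(u)=\pi^{-1/4}e^{-u^2/2}$ and $f_t(\phi)=g(r(\phi)-t)-g(L-t)$. Write $\hat f_n$ for orthonormal Fourier coefficients, and define
$$
\begin{aligned}
V(\phi,t)&=\int W(\phi,\psi)\,\kappa_t(\phi-\psi)\,d\psi,\\
D_t(f)&=\tfrac12\iint W(\phi,\psi)\,\kappa_t(\phi-\psi)\,|f(\phi)-f(\psi)|^2\,d\phi\,d\psi,\\
\mathcal E(f)&=\sum_n\min(1,n^2/L^2)\,|\hat f_n|^2 .
\end{aligned}
$$

**Lemma 1:** Let $W$ be real, bounded and symmetric, let $r\ge0$ be continuous, and let $1/L\le\delta\le1/4$. Put $\mathcal B=\{\phi:|\rho(\phi)-1|>\delta\}$ and $I=[L-2\delta L,\,L+2\delta L]$. Then, with an absolute constant $C$,
$$Q_W(r)\le\int V(\phi,r(\phi))\,d\phi-\int_{\mathbb R}D_t(f_t)\,dt+C\|W\|_\infty\Bigl(|\mathcal B|+\int_I\mathcal E(f_t)\,dt\Bigr).\tag{6}$$

This is proven in Appendix A. The remainder in (6) vanishes at the disk and can be absorbed by the other terms. This is why exact optimality is obtained.

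For fixed $0<X<X_*$, let $\xi$ be a random variable with density proportional to $e^{\xi^2}$ on $[-X,X]$. By (5), its variance $\nu$ is less than $1/2$. Put $\mu=\frac12+\nu$. The Fourier multipliers in the proof of Theorem 2 converge to
$$h(\rho,y)=\rho\,E\exp\bigl(\xi^2-(\xi-y)^2/\rho^2\bigr).\tag{7}$$
Let $U(\rho)=\sup_yh(\rho,y)$ and $U(0)=0$. Then $U$ is continuous and $U(\rho)\le e^{X^2}\rho$.

**Lemma 2:** Let $0<X<X_*$.

(a) $h(1,y)\le e^{-(1-2\nu)y^2}$, and $h(1,0)=1$.

(b) As a function of $\rho^2$, $h(\rho,0)$ has derivative $\mu$ and negative second derivative at $\rho=1$.

(c) $U(\rho)<1+\mu(\rho^2-1)$ for $\rho>1$.

(d) $U(\rho)<1/(1+\mu(1-\rho^2))$ for $0\le\rho<1$.

This is proven in Appendix C. Part (d) is weaker than the tangent inequality in (c), so the parts of the boundary close to the origin need an additional nonlinear argument.

## IV. Serrated Boundaries

### A. Construction

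For the Fourier model define
$$\Psi(X)=\frac1{\sqrt\pi}\int_0^Xe^{\xi^2}d\xi.$$
For the spline model define
$$\Psi_m(X)=\frac X{\sqrt\pi}\int_0^1\frac{\sum_{l\in\mathbb Z}(u+2l)^{-2m-2}}{\sum_{l\in\mathbb Z}(u+2l)^{-2m-2}\,e^{-X^2(u+2l)^2}}\,du.$$

**Theorem 3:** In the Fourier model, let $L\to\infty$ and $K/(2L)\to X\in(0,\infty)$. Then $J(L)\to\Psi(X)$. For every $Y\in(0,X)$ there are admissible $r_L$ with $L-O(\sqrt L)\le r_L\le L$ such that
$$J(r_L)\to(X/Y)^2\,\Psi(Y).$$
The same statements hold in the spline model with $\Psi_m$ in place of $\Psi$.

The shapes, constructed in Appendix E, have about $\sqrt L$ teeth with flanks of slope $\sqrt{X^2/Y^2-1}$. A slanted flank reduces the normal displacement caused by a radial perturbation. It also spreads the perturbation over a longer arc, where it is less attenuated by the blur. At high frequencies the second effect dominates.

**Corollary 1:** In the Fourier model, let $L\to\infty$ and $K/(2L)\to X>X_*$. For all large $L$ the disk does not minimize $J$. The infimum $J_{\min}$ over admissible shapes satisfies
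$$\frac2\pi X^2\le\liminf J_{\min}\le\limsup J_{\min}\le\frac{e^{X_*^2}}{2\sqrt\pi X_*}X^2<\Psi(X).\tag{8}$$

*Proof:* The derivative of $\Psi(Y)/Y^2$ has the sign of
$$Ye^{Y^2}-2\int_0^Ye^{\xi^2}d\xi=\int_0^Y(2\xi^2-1)e^{\xi^2}d\xi.$$
Hence $X_*$ is its unique minimizer, and Theorem 3 with $Y=X_*$ gives the last two inequalities. For the first, $\operatorname{tr}F_r\le\operatorname{tr}T_r=\int r^2\le2\pi L^2$, and $J(r)\ge K^2/\operatorname{tr}F_r$. $\square$

### B. Properties of the Bounds

1. The constants in (8) are approximately $0.637$ and $0.822$, with ratio below 1.3. The best attainable bound thus grows like $X^2$, while that of the disk grows like $e^{X^2}/X$. Serration gains a factor of about 2.8 at $X=2$ and about 110 at $X=3$.
2. The serrated shapes lie inside the disk. The Fourier threshold is therefore also $X_*$ if the area constraint is replaced by $r\le L$.
3. Since $\Psi_m\ge\Psi$, the function $\Psi_m(Y)/Y^2$ tends to infinity at $0$ and at $\infty$. Let $Y_m$ be its largest minimizer. By Theorem 3 the disk is asymptotically suboptimal in the spline model for every $X>Y_m$. The range of $K$ in Theorem 1 can thus be enlarged by at most a constant factor.

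## V. Conclusion and Future Work

The optimality of disks found in [1] holds for the exact integrated CR bound until the number of parameters is of order $R/\sigma$, and fails beyond that order. For Fourier descriptors of large objects the transition occurs at $K\approx2.126\,R/\sigma$.

Three questions remain open here: the exact threshold for splines of a given degree, the behavior at $X=X_*$, and whether the upper bound in (8) is the true limit.

## Appendix

The symbols $c$ and $C$ denote positive constants independent of $K$, $L$ and $r$. Angular differences are taken in $[-\pi,\pi]$, and $\|\cdot\|$ is the $L^2$ norm. Both models satisfy the standard inverse inequalities
$$\|v\|_\infty\le C\sqrt K\|v\|,\qquad\|v'\|_\infty\le CK\|v\|_\infty,\qquad\|v'\|\le CK\|v\|\qquad(v\in\mathcal V).\tag{9}$$
The operator $T_L$ of the disk is convolution with $\kappa_L$. Its eigenvalues are $\lambda_n=2\pi L^2e^{-L^2/2}I_n(L^2/2)$, where $I_n$ is the modified Bessel function. They are positive and decrease with $|n|$. The substitution $\Delta=x/L$ and dominated convergence give
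$$\sup_n\bigl|\lambda_n/L-2\sqrt\pi\,e^{-n^2/L^2}\bigr|\to0\qquad(L\to\infty).\tag{10}$$
We also use $\int\kappa_t\le C|t|$, which follows from $|\sin(\Delta/2)|\ge|\Delta|/\pi$.

### A. Proof of Lemma 1

Let $e_t(\Delta)=(1+|t|)\,(1+(1+|t|)|\Delta|)^{-4}$. Then $\int e_t\le C$ and $e_t\le(1+|t-u|)^4e_u$. Direct differentiation shows that $\partial_t\kappa_t$, $\partial_t^2\kappa_t$ and $\partial\kappa_t/\partial(t^2)$ are bounded in modulus by $Ce_t$. Consequently the smoothing error
$$b_u=\int\kappa_t\,g(u-t)^2\,dt-\kappa_u$$
satisfies $|b_u|+|\partial_u^2b_u|\le Ce_u$.

For $r_1,r_2\ge0$ put $d=r_1-r_2$ and $\bar r=(r_1+r_2)/2$. The identity $g(r_1-t)g(r_2-t)=e^{-d^2/4}g(\bar r-t)^2$ gives
$$2e^{-d^2/4}\kappa_{\sqrt{r_1r_2}}=\kappa_{r_1}+\kappa_{r_2}-\int\kappa_t\,\bigl(g(r_1-t)-g(r_2-t)\bigr)^2dt+\mathcal R,\tag{11}$$
where
$$\mathcal R=\bigl(b_{r_1}+b_{r_2}-2e^{-d^2/4}b_{\bar r}\bigr)+2e^{-d^2/4}\bigl(\kappa_{\sqrt{r_1r_2}}-\kappa_{\bar r}\bigr).$$
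For $|d|\le1$ the first term is $O(d^2e_{r_1})$ by Taylor's formula. For $|d|>1$ it is $O(e_{r_1}+e_{r_2})$. Since $\bar r^2-r_1r_2=d^2/4$, the second term is $O(d^2(1+|d|)^4e^{-d^2/4}e_{r_1})$. Hence
$$|\mathcal R|\le C\min(1,d^2)\,(e_{r_1}+e_{r_2}).$$

Set $r_1=r(\phi)$ and $r_2=r(\psi)$ in (11), and integrate against $W/2$. This gives the first two terms of (6). By symmetry the remainder is at most
$$C\|W\|_\infty\iint\min(1,d^2)\,e_{r(\phi)}(\phi-\psi)\,d\phi\,d\psi .$$
The set $\phi\in\mathcal B$ contributes at most $C|\mathcal B|$ to this integral. For $\phi\notin\mathcal B$ we have $e_{r(\phi)}\le Ce_L$ and
$$\min(1,d^2)\le C\int_{-1}^1\bigl(g(u)-g(u-d)\bigr)^2du\le C\int_I|f_t(\phi)-f_t(\psi)|^2dt .$$
The first inequality holds because the middle integral is continuous, is positive for $d\ne0$, has order $d^2$ at zero, and has a positive limit at infinity. The second holds because $[r(\phi)-1,r(\phi)+1]\subset I$.

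Finally, $\int e_L(\Delta)(1-\cos n\Delta)\,d\Delta\le C\min(1,n^2/L^2)$. Parseval's identity now gives (6). $\square$

### B. Proof of Theorem 1

Throughout, $X$ is sufficiently small. Since $1/L\le2X$, this makes $L$ large.

*The weight.* We have $\lambda_0\asymp L$ and $0\le\lambda_0-\lambda_n\le Cn^2/L$. With (9) this gives $cL\le F_L\le CL$, and so $J(L)\le CK/L$.

Let $\Pi_\phi\in\mathcal V$ represent evaluation at $\phi$. By (9), $\|\Pi_\phi\|^2\le CK$ and $\|\Pi_\phi-\Pi_\psi\|\le CK^{3/2}|\Delta|$, where $\Delta=\phi-\psi$. Also $\|\Pi_\phi\|^2\ge cK$. Indeed, it equals $K/2\pi$ in the Fourier model. In the spline model some B-spline has value at least $1/(m+1)$ at $\phi$ and squared norm at most $2\pi/K$.

Put $\omega_\phi=\sqrt{L/K}\,F_L^{-1}\Pi_\phi$ and $W(\phi,\psi)=\langle\omega_\phi,\omega_\psi\rangle$. Then $\|\omega_\phi\|^2\asymp1/L$ and $\|\omega_\phi-\omega_\psi\|\le CK|\Delta|/\sqrt L$. The Cauchy-Schwarz inequality and polarization give
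$$|W|\le \frac CL,\qquad|W(\phi,\psi)-W(\phi,\phi)|\le CX|\Delta|,\qquad W(\phi,\psi)\ge\frac{c-CK^2\Delta^2}{L}.\tag{12}$$
By convexity of the trace of the inverse,
$$J(r)\ge J(L)-\operatorname{tr}\bigl(F_L^{-2}(F_r-F_L)\bigr)=J(L)+\frac KL\bigl(Q_W(L)-Q_W(r)\bigr).$$
It therefore suffices to prove $Q_W(r)\le Q_W(L)-cS$. We apply Lemma 1 with $\delta=1/4$.

*The first term of (6).* Write $V(\phi,t)=2\sqrt\pi\,W(\phi,\phi)\,t+V_1(\phi,t)$. For $i=0,1,2$, both
$$t^i\partial_t^i\Bigl(\int\kappa_t-2\sqrt\pi\,t\Bigr)\qquad\text{and}\qquad\int|\Delta|\,|t^i\partial_t^i\kappa_t|\,d\Delta$$
are bounded on $t\ge0$. The first bound follows from the asymptotic expansion of $I_0$, and the second from scaling. Thus $|t^i\partial_t^iV_1|\le CX$ by (12). Using Taylor's formula for $t\ge L/2$, and the bounds with $i\le1$ for $t<L/2$, we get
$$V(\phi,r(\phi))\le V(\phi,L)+p(\phi)(\rho-1)+CX(\rho-1)^2,$$
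where $p(\phi)=L\,\partial_tV(\phi,L)\ge c$.

The function $p$ has period $2\pi/K$. The average of any element of $\mathcal V$ over the $K$ rotations by multiples of $2\pi/K$ is constant. Hence $\int p\,(\rho-1)=\bar p\int(\rho-1)$, where $\bar p$ is the mean of $p$. The area constraint gives $\int(\rho-1)\le-S/2$. Therefore
$$\int V(\phi,r(\phi))\,d\phi\le Q_W(L)-cS.\tag{13}$$

*The other terms.* For $|t|\ge1$,
$$\int\kappa_t(1-\cos n\Delta)\,d\Delta\ge c|t|\min(1,n^2/t^2),\qquad\int\Delta^2\kappa_t(1-\cos n\Delta)\,d\Delta\le\frac C{|t|}\min(1,n^2/t^2).$$
For the first inequality, restrict the integral to $|\Delta|\le1/|t|$. By the last bound in (12), there is $C_1$ such that $D_t\ge0$ for $|t|\ge C_1K$. For small $X$ we have $C_1K\le L/4$, and $D_t\ge c\,\mathcal E$ for $t\in I$. This absorbs the $\mathcal E$ term of (6).

For $|t|<C_1K$ we have $|D_t(f)|\le CX\|f\|^2$. Moreover
$$\int_{|t|\le L/4}f_t(\phi)^2dt\le C(\rho(\phi)-1)^2.$$
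This follows from the mean value theorem when $\rho\ge1/2$, and from $\int f_t^2\,dt\le2$ otherwise. Since $|\mathcal B|\le16S$, the terms of (6) after the first sum to at most $CXS$. Together with (13), this proves the theorem. $\square$

### C. Proof of Lemma 2

*Moment bounds.* For $0\le t\le1/2$, let $E_t$ denote expectation under the density proportional to $e^{(1-t)\xi^2}$ on $[-X,X]$, and let $\nu_t=E_t\xi^2$. We claim that
$$E_te^{p\xi}\le\frac{\sinh(p\sqrt{3\nu_t})}{p\sqrt{3\nu_t}},\qquad0.49\,\nu_t^2\le\operatorname{var}_t(\xi^2)\le0.8\,\nu_t^2.\tag{14}$$

The upper bounds follow from a classical sign-change argument [8]. The density of $|\xi|$ is increasing, so $\sqrt{3\nu_t}\ge X$. Subtract from it the uniform density on $[0,\sqrt{3\nu_t}]$. The difference is non-negative on an interval $[x_0,X]$, is non-positive elsewhere, and annihilates $1$ and $\xi^2$. A convex function of $\xi^2$, minus its affine interpolant at $x_0^2$ and $X^2$, has the opposite signs. Its expectation is therefore at most its expectation under the uniform law. Apply this to $\cosh p\xi$ and to $\xi^4$.

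For the lower bound put $Z(z)=\int_0^1e^{zu^2}du$ and $z=(1-t)X^2$. By Jensen's inequality,
$$ZZ''-Z'^2=\frac12\int_0^1\!\!\int_0^1(u_1^2-u_2^2)^2e^{z(u_1^2+u_2^2)}du_1du_2\ge\frac4{45}e^{6z/7}.$$
Hence $\operatorname{var}_t(\xi^2)/\nu_t^2\ge\frac4{45}e^{6z/7}/Z'(z)^2$. The right side is log-concave, so its minimum on $[0,X_*^2]$ is at an endpoint. At $z=0$ it equals $0.8$. At $z=X_*^2$ we have $Z=2zZ'$ by (5), and $Z+2zZ'=e^z$ by integration by parts. The value there is $\frac{64}{45}z^2e^{-8z/7}$, which exceeds $0.49$ on $[1.12,1.14]$. This proves (14).

*Part (a).* We have $h(1,y)=e^{-y^2}Ee^{2y\xi}$. Apply (14) and $\sinh(u)/u\le e^{u^2/6}$.

*Part (b).* The two derivatives are $E(\frac12+\xi^2)$ and $E(\xi^4-\xi^2-\frac14)$. The second is negative because $\xi^2<1.14$.

*Part (c).* Put $u=\rho^2-1$ and $\gamma=1-2\nu\in(0,1)$. The function $h(\rho,\cdot)/\rho^2$ is the convolution of $h(1,\cdot)$ with $(\pi u)^{-1/2}e^{-y^2/u}$. By (a), $U(\rho)\le(1+u)/\sqrt{1+\gamma u}$. Since $\mu=1-\gamma/2$, the claim follows from
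$$(1+\gamma u)(1+\mu u)^2-(1+u)^2=\bigl(\gamma-\tfrac34\gamma^2\bigr)u^2+\gamma\mu^2u^3>0 .$$

*Part (d).* The case $\rho=0$ is trivial. Otherwise put $t=\rho^{-2}-1$ and $\epsilon=1-\rho^2=t/(1+t)$. We must show that
$$M(t):=\ln\sup_yE\,e^{\xi^2-(1+t)(\xi-y)^2}<G(t):=-\tfrac12\ln(1-\epsilon)-\ln(1+\mu\epsilon).$$
The function $M$ is non-increasing. The function $G$ increases once $1+t\ge3\mu/(1+\mu)$, and in particular for $t\ge1/2$. We may therefore assume $t\le1/2$, so that $\epsilon\le1/3$. Now
$$M(t)=\ln Ee^{-t\xi^2}+\sup_y\Bigl[\ln E_te^{2(1+t)y\xi}-(1+t)y^2\Bigr].\tag{15}$$

Since $d\nu_t/dt=-\operatorname{var}_t(\xi^2)$, (14) bounds the first term of (15) by $-\nu t+0.4\nu^2t^2$. Using $t=\epsilon+\epsilon t$, $\epsilon\le t\le1.5\epsilon$ and $\nu<1/2$, this is at most
$$-\nu\epsilon-\nu t(\epsilon-0.2t)\le-\nu\epsilon-0.8\,\nu\epsilon^2\le-\nu\epsilon-1.6\,\nu^2\epsilon^2 .$$

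For the second term let $\beta=2(1+t)\nu_t$. By (14), $1/\nu_t\ge1/\nu+0.49t$, and so
$$1-\frac1\beta\le\frac{1-1/(2\nu)+0.755\,t}{1+t}\le1.51\,\nu\epsilon.$$
Thus $\frac{\pi^2}6(1-1/\beta)\le\zeta$, where $\zeta=\frac52\nu\epsilon\le\frac5{12}$. The product formula for $\sinh$ gives
$$\ln\frac{\sinh u}{u}\le \frac{u^2}6-s+\ln(1+s),\qquad s=u^2/\pi^2.$$
Take $u=2(1+t)y\sqrt{3\nu_t}$, so that $(1+t)y^2=u^2/(6\beta)$. The second term of (15) is then at most
$$\sup_{s\ge0}\bigl[\ln(1+s)-(1-\zeta)s\bigr]=-\ln(1-\zeta)-\zeta\le0.705\,\zeta^2\le4.41\,\nu^2\epsilon^2 .$$
Here we used that $(-\ln(1-\zeta)-\zeta)/\zeta^2$ is increasing and is below $0.705$ at $\zeta=5/12$. Altogether $M(t)\le-\nu\epsilon+2.81\,\nu^2\epsilon^2$.

On the other hand, the logarithmic series, $2\nu\le\mu\le1$ and $\epsilon\le1/3$ give
$$G(t)\ge-\nu\epsilon+\mu^2\epsilon^2\Bigl(\frac34-\frac\epsilon6+\frac{\epsilon^2}8\Bigr)\ge-\nu\epsilon+\frac{17}6\nu^2\epsilon^2 .$$
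Since $17/6>2.81$, the proof is complete. $\square$

### D. Proof of Theorem 2

Suppose the theorem is false. Then there is a sequence with $L\to\infty$ and $K/(2L)\to X\le X_1$, and there are admissible $r$ with $S>0$, such that
$$J(r)\le J(L)\,(1+o(1)S).\tag{16}$$
By Theorem 1, $X>0$. All limits below are along this sequence, and constants may depend on $X$.

*Step 1: Test functions.* Define
$$a(\phi)=\frac1{2\pi}\sum_{|n|\le N}\frac{e^{in\phi}}{\lambda_n},\qquad q(\phi)=\frac{\langle a(\cdot-\phi),\,T_r\,a(\cdot-\phi)\rangle}{a(0)}.$$
Since $a(0)=J(L)/2\pi$, using translates of $a$ in (3) gives
$$2\pi\,\frac{J(r)}{J(L)}\ge\int\frac{d\phi}{q(\phi)}.\tag{17}$$
By (10), monotonicity of $\lambda_n$ and summation by parts,
$$|a(x/L)|\le\frac C{1+|x|}\quad(|x|\le\pi L),\qquad a(x/L)\to A(x):=\frac1{4\pi^{3/2}}\int_{-X}^Xe^{\xi^2+i\xi x}d\xi,\tag{18}$$
where the convergence is locally uniform.

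*Step 2: The mean of $q$.* We have $\int q=Q_W(r)$ for $W(\phi,\psi)=w(\phi-\psi)$, where
$$w(\Delta)=J(L)^{-1}\sum_{|n|\le N}\lambda_n^{-2}e^{in\Delta}.$$
By (10), $|w|\le C/L$ and $Lw(x/L)\to(2\sqrt\pi)^{-1}Ee^{\xi^2+i\xi x}$. Put
$$h_L(\rho,y)=\int_{-\pi}^\pi w(\Delta)\,\kappa_{\rho L}(\Delta)\cos(yL\Delta)\,d\Delta .$$
Then $h_L(1,0)=1$ and $|h_L(\rho,y)|\le C|\rho|$. After the substitution $\Delta=x/L$, dominated convergence shows that $h_L\to h$ with all derivatives. The convergence is uniform for $y\in\mathbb R$ and $\rho$ in compact subsets of $(0,\infty)$, and the derivatives are bounded there. In Lemma 1,
$$V(\phi,t)=h_L(t/L,0),\qquad D_t(f)=\sum_n\bigl[h_L(t/L,0)-h_L(t/L,n/L)\bigr]|\hat f_n|^2 .$$

The function $h_L$ is even in $y$. By Lemma 2(a),(b) we can therefore fix $\delta\le1/4$ such that, for large $L$ and $|\rho-1|\le2\delta$,
$$h_L(\rho,0)-h_L(\rho,y)\ge c\min(1,y^2),\qquad h_L(\rho,0)\le1+\mu_L(\rho^2-1)-c(\rho-1)^2.\tag{19}$$
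Here $\mu_L=\frac12\partial_\rho h_L(1,0)\to\mu$. The first inequality gives $D_t\ge c\,\mathcal E$ on $I$, which absorbs the $\mathcal E$ term of (6).

For $t\notin I$ we use $-D_t(f)\le d_L(t)\|f\|^2$, where
$$d_L(t)=\sup_yh_L(t/L,y)-h_L(t/L,0)\in[0,\,C|t|/L].$$
Since $|\mathcal B|\le S/\delta^2$, Lemma 1 gives
$$\int q\le\int\Bigl[h_L(\rho(\phi),0)+\int_{I^c}d_L(t)f_t(\phi)^2dt\Bigr]d\phi+o(S).$$

If $\phi\notin\mathcal B$ and $t\notin I$, then $|f_t(\phi)|\le L|\rho-1|\sup_{|u|\ge|t-L|/2}|g'(u)|$. The inner integral is then $o(1)(\rho-1)^2$.

If $\phi\in\mathcal B$, use $f_t^2\le g(r-t)^2+g(L-t)^2$. The bracket is then at most $U(\rho)+o(1)(1+\rho^2)$. For $\rho$ in a compact subset of $(0,\infty)$ this follows from $h_L\to h$. For very small or very large $\rho$ it holds because the bracket is $O(\rho)+o(1)$. Since $1+\rho^2\le C(\rho-1)^2$ on $\mathcal B$, we obtain
$$\int q\le\int_{\mathcal B^c}h_L(\rho,0)\,d\phi+\int_{\mathcal B}U(\rho)\,d\phi+o(S).\tag{20}$$

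*Step 3: A local bound.* Let $q_\ell(\phi)$ be the mean of $q$ over $[\phi-\ell/L,\phi+\ell/L]$. For $\Lambda\ge4$, let $\Omega$ be the set where the centered Hardy-Littlewood maximal function of $\rho^2$ exceeds $\Lambda$. The weak type $(1,1)$ inequality and $\rho^2\le2+2(\rho-1)^2$ give
$$|\Omega|\le CS/\Lambda.\tag{21}$$
Outside $\Omega$ we use the analyticity of band-limited functions, much as is done on the "good intervals" of [9].

**Lemma 3:** Given $\Lambda$ and $\epsilon>0$, there is $\ell$ such that, for all large $L$ in the sequence, $q_\ell(\phi)\le U(\rho(\phi))+\epsilon$ for every $\phi\notin\Omega$.

*Proof of Lemma 3.* The distance between the two boundary points in (2) is at least $(r(\phi)+r(\psi))|\sin(\Delta/2)|$. Hence, for every $v\in L^2(\mathbb T)$,
$$\langle v,T_rv\rangle\le\iint r(\phi)^2|v(\phi)|^2e^{-r(\phi)^2\sin^2(\Delta/2)/4}\,d\phi\,d\psi\le C\int r|v|^2.\tag{22}$$
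Fix a large $M$ and put $\ell=M^2$. Split $a=a^0+a^1$, where $a^0$ is the restriction of $a$ to $|\phi|\le M/L$. Define $q^i$ and $q^i_\ell$ from $a^i$, keeping the denominator $a(0)$. Then $\sqrt{q_\ell}\le\sqrt{q^0_\ell}+\sqrt{q^1_\ell}$.

Take any sequence of points outside $\Omega$, and translate them to $0$. By (18) and (22), $q^1_\ell(0)$ is at most $C$ times the integral of $\rho(x/L)$ against the moving average of $\min(M^{-2},x^{-2})$. This weight is even, decreases in $|x|$, and has integral $4/M$. Centered averages of $\rho$ are at most $\sqrt\Lambda$, so $q^1_\ell(0)\le C\sqrt\Lambda/M$.

The functions $x\mapsto\rho(x/L)$ have frequencies in a fixed interval. They are therefore reproduced by convolution with a fixed entire function $\chi$, with smooth compactly supported Fourier transform, which satisfies $|\chi(x+iu)|\le Ce^{C|u|}/(1+x^2)$. The bound on centered averages makes them uniformly bounded on compact subsets of $\mathbb C$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function $\rho_\infty$.

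Suppose $\rho_\infty$ is not constant. Then $|r(x/L)-r(x'/L)|\to\infty$ for almost every $(x,x')$. By (2) and bounded convergence, $q_\ell^0(0)\to0$. The same conclusion holds if $\rho_\infty\equiv0$.

Suppose instead that $\rho_\infty\equiv\rho_0>0$. Let $A_M=A\,1_{[-M,M]}$ and $G(x)=\rho_0^2e^{-\rho_0^2x^2/4}$. Let $\eta$ be a centered Gaussian variable of variance $1/2$, so that $e^{-d^2/4}=E_\eta e^{i\eta d}$. With $f(x)=e^{i\eta r(x/L)}1_{|x|\le\ell+M}$, (2) and (18) give
$$A(0)\,q^0_\ell(0)=\frac1{2\ell}E_\eta\int_{-\ell}^\ell\iint A_M(x-u)A_M(x'-u)\,G(x-x')f(x)\overline{f(x')}\,dx\,dx'\,du+o(1).$$
The inner double integral is non-negative, so the $u$ integral can be enlarged to $\mathbb R$. The result is a convolution form in $f$, with multiplier
$$\frac{\rho_0}{\sqrt\pi}\int|\hat A_M(\xi)|^2e^{-(\xi-y)^2/\rho_0^2}\,d\xi,\qquad\hat A_M(\xi)=\int A_M(x)e^{-i\xi x}dx.$$
With $A$ in place of $A_M$, this multiplier equals $A(0)h(\rho_0,y)$. Since $\|f\|^2=2(\ell+M)$ and $\rho_0\le\sqrt\Lambda$,
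$$\limsup q^0_\ell(0)\le(1+1/M)\bigl(U(\rho_0)+C\sqrt\Lambda\,\|A-A_M\|\bigr).$$
The function $U$ is continuous and is bounded on $[0,\sqrt\Lambda]$. Taking $M$ large, depending only on $X$, $\Lambda$ and $\epsilon$, proves the lemma. $\square$

*Step 4: Combining the bounds.* Let $\Gamma(s)=(1-s)^2/s$, which is non-negative and decreases on $(0,1]$. By Jensen's inequality and $\int q_\ell=\int q$,
$$\int\frac1q\ge\int\frac1{q_\ell}=\int(2-q)+\int\Gamma(q_\ell).$$
With (20) this gives
$$\int\frac1q\ge\int_{\mathcal B^c}\bigl[2-h_L(\rho,0)\bigr]+\int_{\mathcal B}\bigl[2-U(\rho)+\Gamma(q_\ell)\bigr]-o(S).\tag{23}$$
Put $\tau=1-\mu(\rho^2-1)$ and $\tau_L=1-\mu_L(\rho^2-1)$. By Lemma 2(d), fix $\epsilon\in(0,1/2)$ such that $U+2\epsilon\le1/\tau\le1$ for $0\le\rho\le1-\delta$. Choose $\ell$ by Lemma 3. The integrands in (23) are bounded as follows.

1. On $\mathcal B^c$ the integrand is at least $\tau_L+c(\rho-1)^2$, by (19).
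2. Where $\rho>1+\delta$ it is at least $\tau+c(\rho-1)^2$, by Lemma 2(c), continuity, and $U(\rho)\le C\rho$.
3. Where $\rho<1-\delta$ and $\phi\notin\Omega$, we have $q_\ell\le s:=U+\epsilon<1$. The integrand is at least $2-s+\Gamma(s)=1/s\ge\tau+\epsilon$.
4. Where $\rho<1-\delta$ and $\phi\in\Omega$, it is at least $1\ge\tau+\epsilon-2$.

On $\mathcal B$ we have $\tau=\tau_L+o(1)(\rho-1)^2$. The area constraint gives $\int\tau_L\ge2\pi$. By (17) and (21),
$$2\pi\,\frac{J(r)}{J(L)}\ge2\pi+cS-\frac{CS}\Lambda-o(S),$$
with $c$ and $C$ independent of $\Lambda$. For large fixed $\Lambda$ this contradicts (16). $\square$

### E. Proof of Theorem 3

*The disk.* In the Fourier model $J(L)=\sum_{|n|\le N}\lambda_n^{-1}$, which tends to $\Psi(X)$ by (10).

In the spline model $F_L$ commutes with rotation by $2\pi/K$. Its eigenfunctions are therefore $\sum_ke^{2\pi ink/K}B_k$ for $-K/2<n\le K/2$, where $B_k$ are the B-splines. For $n\ne0$ their Fourier coefficients are supported on the frequencies $n+lK$, with moduli proportional to $|n+lK|^{-m-1}$. The corresponding eigenvalue is the mean of $\lambda_{n+lK}$ with weights proportional to $(2n/K+2l)^{-2m-2}$. By (10) and Riemann summation, $J(L)\to\Psi_m(X)$.

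*The teeth.* Put $b=X/Y$, $s=\sqrt{b^2-1}$ and $n_0=\lfloor\sqrt L\rfloor$. Define
$$r_0(\phi)=L-sL\operatorname{dist}\bigl(\phi,(2\pi/n_0)\mathbb Z\bigr).$$
In the Fourier model let $r$ be the Fejér mean of $r_0$ of order $N$. In the spline model let $r=\sum_kr_0(\phi_k)B_k$, where $\phi_k$ is the center of the support of $B_k$. In both cases
$$L-O(\sqrt L)\le r\le L,\qquad|r'|\le sL,\qquad\|r'-r_0'\|_{L^1}=o(L).\tag{24}$$
For splines the last property holds because $r=r_0$ except within $O(1/K)$ of the $2n_0$ corners. For Fejér means it holds because the kernel has mass $o(1)$ outside $|\phi|\le L^{-3/4}$, while $n_0L^{-3/4}\to0$. In particular, $r$ is admissible for large $L$.

*Comparison with a larger disk.* By (24), for each fixed $x$ the increment $|r(\phi+x/L)-r(\phi)|$ tends in measure to $s|x|$. Therefore $L^{-2}k_r(\phi+x/L,\phi)\to e^{-b^2x^2/4}$ in measure. The rescaled kernel of $b^{-2}T_{bL}$ has the same limit. Both are bounded by $Ce^{-cx^2}$ on $|x|\le\pi L$. Dominated convergence gives, in Hilbert-Schmidt norm,
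$$\|T_r-b^{-2}T_{bL}\|_{\rm HS}=o(L^{3/2}).\tag{25}$$

We next show that $F_r\ge cL$. By (24) and Schur's test, $T_r$ differs by $o(L)$ in operator norm from the operator with kernel $\kappa_L(\phi-\psi)e^{-(r(\phi)-r(\psi))^2/4}$. With $\eta$ as in Lemma 3, the quadratic form of this operator is
$$E_\eta\langle ve^{i\eta r},\,T_L\,ve^{i\eta r}\rangle .$$
For $v\in\mathcal V$ and $|\eta|\le1$, (9) and (24) give $\|(ve^{i\eta r})'\|\le CL\|v\|$. At least half of the squared norm of $ve^{i\eta r}$ thus lies at frequencies $|n|\le2CL$, where $\lambda_n\ge cL$ by (10). This proves $F_r\ge cL$. The same frequency argument gives $F_{bL}\ge cL$.

The resolvent identity and (25) now yield
$$\bigl|J(r)-b^2J(bL)\bigr|\le CL^{-2}\sqrt K\,\|T_r-b^{-2}T_{bL}\|_{\rm HS}=o(1).$$
Since $K/(2bL)\to Y$, the first part of the proof shows that $J(bL)$ tends to $\Psi(Y)$ or $\Psi_m(Y)$, according to the model. $\square$
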